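# Active Collaborative Ranking without Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ users rank $n$ items according to an arbitrary utility matrix of rank $d$. A learner sees no user or item features, and may only ask a user which of two items is better. We show that $\tilde O(dm+d^3n/\varepsilon)$ adaptive comparisons identify the *exact* favorite item, or the exact top-$k$ set, of all but an $\varepsilon$ fraction of the users. The only condition is bounded numerical precision, which enters logarithmically and cannot be dropped. We prove a lower bound of $\Omega(\min\{mn,\ dm+dn/\varepsilon\})$, so the dependence on $m$, $n$ and $\varepsilon$ is optimal. For complete rankings with Kendall error $\tau$, the worst-case cost per user scales as $\tau^{-1/2}$, compared with $\tau^{-1}$ for random comparisons. As an application, we obtain comparison-based exact nearest neighbor search with comparison cost polynomial in the dimension. All results concern query complexity; the algorithm is not computationally efficient.

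***Keywords:*** Active Learning, Low-rank Preferences, Nearest Neighbor Search, Ordinal Embedding, Pairwise Comparisons

## 1 Introduction

Recommendation and search systems often learn what a person wants by asking which of two items is better. Without structure, this is expensive. Finding one user's favorite among $n$ items takes $n-1$ comparisons, so serving $m$ users takes about $mn$. The standard remedy is a low-dimensional model, in which user $i$ assigns utility $\langle u_i,v_j\rangle$ to item $j$ for some $u_i,v_j\in\mathbb R^d$. If the item vectors are known and have bounded precision, the method of Kane et al. (2017) finds a user's favorite with $\tilde O(d)$ comparisons.

For items such as songs or faces, however, the relevant features are usually unknown. Jamieson and Nowak (2011b) asked how many adaptive comparisons are needed to learn rankings when the embedding itself is hidden. Recovering entire rankings exactly is costly in the worst case, because one user can require $\Omega(n)$ comparisons even when the items are known (Jamieson and Nowak, 2011a). This leaves a basic question: *for an arbitrary hidden embedding, how much of the rankings can be learned from nearly $m+n$ comparisons?* To our knowledge, even the favorite items were not known to be learnable at this cost.

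There are three obstacles. The first is that **both factors are hidden**, so a comparison is not a known linear constraint on the user. The second is the **absence of magnitudes**. Even a complete ranking does not reveal utilities, so one user cannot be expressed as a linear combination of others. The third is the danger of **isolated errors**. A fitted model can order $n-1$ items correctly and misplace only the favorite, and testing for this takes order $n$ comparisons.

We address these obstacles with an algorithm called Audited Elimination, which has three components.

1. **Labeling from a sorted sample.** The user sorts a small random sample of items. A weighted pool of hypotheses then decides, for at least half of the remaining items, whether they lie above or below a pivot item.
2. **Auditing.** Occasionally the user sorts all the remaining items. If this exposes an error, the responsible hypotheses are replaced by refinements that guess the user's vector and approximate utilities.
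3. **Selection.** Repeated splits around random pivots give exact top-$k$ sets, which can then be refined into complete rankings.

Theorem 1 shows that this procedure finds the exact top-$k$ set of all but $\varepsilon m$ users from $\tilde O(dm+d^3n/\varepsilon)$ comparisons, when the precision is polynomial. With many users, the cost per user is therefore $\tilde O(d)$, as it is with known features. Theorem 2 gives complete rankings with Kendall error $\tau$ at $\tau^{-1/2}$ times this cost. Theorem 3 provides lower bounds. They match the selection bound up to logarithms, except for a factor $d^2$ in the item term, and they show that the exponent of $\tau$ is optimal.

The analysis applies one determinant argument twice. On the user side, it shows that every hypothesis, correct or not, is undecided about few items. On the item side, it shows that a correct hypothesis needs few refinements. Together these give a mistake bound *inversely proportional to the number of items in play*, which cancels the cost of an audit.

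### 1.1 Related Work

- **Active ranking with known features.** Jamieson and Nowak (2011a) studied ranking by distance to an unknown point; see Bodini (2026) for a correction to the dimension dependence of their bound. Canal et al. (2022) learn a shared metric from many users, also with known items. Kane et al. (2017) introduced the inference dimension and bounded it under bit-complexity and margin conditions. Our Lemma 1 extends their leave-one-out argument to items whose vectors are only approximately known, and Theorem 3(b) adapts their three-dimensional construction.

- **Ranking and embedding with unknown features.** Park et al. (2015), Jain et al. (2016) and Alon et al. (2024) bound the average error attainable from random comparisons. In the noiseless case, such bounds require order $1/\tau$ comparisons per user for error $\tau$, and they do not identify exact favorites at nearly linear cost. Arias-Castro (2017), Ellenberg and Jain (2019) and Arias-Castro et al. (2023) study recovery of the embedding when the points fill a domain. We make no such assumption, and our embedding need not be identifiable.

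- **Comparison-based search.** Goyal et al. (2008), Tschopp et al. (2011) and Haghiri et al. (2017) search without features. Their guarantees depend on a disorder constant or an expansion rate, which is exponential in the dimension already for grids. Chumbalov et al. (2020) learn an embedding from earlier searches and evaluate that approach empirically.

- **Techniques.** We use weighted majority (Littlestone and Warmuth, 1994) with hypotheses that split after an error (Auer and Long, 1999), and random label requests (Cesa-Bianchi et al., 2005). The determinant argument is the elliptical potential lemma (Abbasi-Yadkori et al., 2011), used as in eluder dimension bounds (Russo and Van Roy, 2013). Fully observing a few informative rows or columns is standard in adaptive matrix completion (Krishnamurthy and Singh, 2013). Confining all exceptions by a short description is the idea behind the container method (Kleitman and Winston, 1982).

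### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Let $D=d+1$, and let $\mathbb B$ be the closed ball of radius $2$ about the origin of $\mathbb R^D$. For a precision parameter $\gamma\in(0,1]$, let $L=\ln(2d/\gamma)$. The notation $\tilde O$ hides factors polylogarithmic in $m,n,d,L$ and $1/\varepsilon$.

## 2 Problem Formulation

### 2.1 Low-rank Preference Model

There are $m$ users and $n\ge2$ items, with unknown vectors $u_i,v_j\in\mathbb R^d$. A comparison $(i,j,j')$ reveals whether $\langle u_i,v_j\rangle>\langle u_i,v_{j'}\rangle$. The learner knows $m,n,d$ and a lower bound $\gamma$ on the utility gaps (Assumption 1). It may choose comparisons adaptively and at random.

**Remark 1 (Distance comparisons).** The matrix with entries $-\|x_i-p_j\|^2$, for $x_i,p_j\in\mathbb R^d$, has rank at most $d+2$. The model therefore includes the triplet question "is $x_i$ closer to $p_j$ or to $p_{j'}$?" Ordinal embedding is the case $x_i=p_i$.

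### 2.2 Objectives

In the **selection** problem, we are given a set $\mathcal K\subseteq[n]$ of $q\ge1$ target ranks. The output for a user is *acceptable* if it gives that user's exact top-$k$ set for every $k\in\mathcal K$. The choice $\mathcal K=\{1\}$ asks for the favorite.

In the **ranking** problem, we are given $\tau\in(0,1]$. The output for a user is *acceptable* if it is an ordering that disagrees with that user on at most $\tau n^2$ pairs.

An algorithm has *failure rate* $\varepsilon\in(0,1)$ if, on every instance, the expected number of users with unacceptable outputs is at most $\varepsilon m$. Expectations are over the algorithm's randomness.

## 3 Algorithm

The basic operation is a *split*. Its input is a user $i$, a pivot item $b$ and a set $S\subseteq[n]\setminus\{b\}$. The *label* of $j\in S$ is $+1$ if the user prefers $j$ to $b$, and $-1$ otherwise. A split attempts to find all these labels.

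Let $t$ be the least positive integer such that
$$
(5/4)^t\ge\left(1+2^{14}t^2/\gamma^2\right)^D. \tag{1}
$$
Then $t=O(dL)$. Set
$$
\kappa=\frac1{8\sqrt t},\qquad \theta=\frac1{16t},\qquad \Lambda=1+\lceil\log_2n\rceil,\qquad H=\left\lceil\log_{4/3}\frac{4n^2}{\varepsilon}\right\rceil,
$$
$$
g=\left\lceil\log_2\frac{8mnH\Lambda}{\varepsilon}\right\rceil,\qquad N=16t(g+1).
$$

### 3.1 Labeling from a Sorted Sample

A *hypothesis* is a family $C=(C_1,\dots,C_n)$ of subsets of $\mathbb B$. It represents the claim that $z_j:=(v_j,1)$ lies in $C_j$ for every $j$. We keep a separate weighted pool of hypotheses for each *level* $\ell\in\{0,\dots,\Lambda-1\}$. Each pool starts with the single hypothesis $(\mathbb B,\dots,\mathbb B)$, of weight one, and persists across users. A nonempty set $S$ is handled by the pool of level $\lceil\log_2|S|\rceil$.

Draw $j_1,\dots,j_N$ independently and uniformly from $S$, and have the user sort them together with $b$. Call $y\in\mathbb R^N$ *compatible* with this sample if:

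- $|y_a|\ge\gamma/2$, and the sign of $y_a$ is the label of $j_a$;
- $y_a\le y_{a'}$ whenever $j_a=j_{a'}$ or the user prefers $j_{a'}$ to $j_a$.

**Definition 1.** Given the sample, $C$ *allows* the label $\sigma\in\{-1,+1\}$ for item $j$ if there exist $w\in\mathbb B$, $\zeta\in C_j$, a compatible $y$, and a set $E\subseteq[N]$ with $|E|\le g$, such that $\sigma\langle w,\zeta\rangle\ge0$ and
$$
|\langle w,z\rangle-y_a|\le\kappa|y_a|\qquad\text{for all }a\notin E\text{ and all }z\in C_{j_a}. \tag{2}
$$

Thus $w$ must explain almost all of the sample, wherever the sampled items lie within their sets.

A label is *supported* for $j$ if the hypotheses allowing it carry at least half of the pool's weight. If both labels are supported, we *defer* $j$. Otherwise we predict the supported label, or $+1$ if neither is supported.

### 3.2 Auditing and Updating the Pool

Let $\mathcal W\subseteq\mathbb B$ be a $\gamma/4$-net of $\mathbb B$ with $|\mathcal W|\le(17/\gamma)^D$. Define the geometric grid
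$$
\mathcal G=\{\pm(\gamma/2)(1+\theta)^h:h=0,1,2,\dots\}\cap[-4,4],
$$
and put
$$
R=|\mathcal W|(n+1)^{|\mathcal G|},\qquad U_\ell=\frac{8ntN\ln(2R)}{2^\ell},\qquad \rho_\ell=\min\left\{1,\frac{2\Lambda U_\ell}{\varepsilon m}\right\}.
$$

An *audit* sorts all of $S\cup\{b\}$. A *record* for the audit is a pair $(w,\xi)$, where $w\in\mathcal W$ and $\xi\in\mathcal G^S$ is nondecreasing from the least to the most preferred item. Such a $\xi$ is determined by how often it takes each value, so there are at most $R$ records.

If the audit exposes a wrong prediction, we *update* the pool. Choose one wrongly predicted item, and call a hypothesis *refuted* if it did not allow the true label of that item. Replace each refuted hypothesis $C$, of weight $p$, by one child for each record. The child has weight $p/(2R)$ and sets
$$
C_j'=C_j\cap\{z:|\langle w,z\rangle-\xi_j|\le\theta|\xi_j|\}\quad(j\in S),\qquad C_j'=C_j\quad(j\notin S). \tag{3}
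$$

> **Algorithm 1: Split$(i,b,S)$.** While $S\ne\emptyset$:
>
> 1. Set $\ell=\lceil\log_2|S|\rceil$.
> 2. Draw and sort a sample, and predict using pool $\ell$. Repeat with fresh samples until at most $|S|/2$ items are deferred. Keep the last predictions.
> 3. Independently, with probability $\rho_\ell$, audit. In that case, update the pool if a prediction was wrong, assign the true labels to all of $S$, and stop.
> 4. Otherwise, assign the predicted labels and replace $S$ by the set of deferred items.

We call one pass through this loop a *task*. A split has at most one task at each level.

### 3.3 From Splits to Rankings

> **Algorithm 2: Audited Elimination.** For each user $i$ in turn, and each $k\in\mathcal K$:
>
> 1. Set $P=\emptyset$ and $S=[n]$.
> 2. While $S\neq\emptyset$, for at most $H$ rounds:
>    - Choose $b\in S$ uniformly. Use Split$(i,b,S\setminus\{b\})$ to obtain the sets $S^+$ and $S^-$ labeled $+1$ and $-1$.
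>    - If $|P|+|S^+|\ge k$, set $S=S^+$. Otherwise add $S^+\cup\{b\}$ to $P$ and set $S=S^-$.
> 3. Return $P$ as the top-$k$ set of user $i$.

For the ranking problem, let $B=\lceil n\sqrt\tau\rceil$. Run Algorithm 2 with $\varepsilon/2$ in place of $\varepsilon$ and with $\mathcal K=\{B,2B,\dots\}\cap[n]$. If a user's returned sets are nested and have the right sizes, they divide the items into ordered blocks of size at most $B$. Any other user receives an arbitrary ordering.

It remains to order the items within blocks. Let $\mathcal N$ be a $\gamma/5$-net of the unit ball of $\mathbb R^d$, contained in that ball, with $|\mathcal N|\le(11/\gamma)^d$. Set
$$
\nu=1+\frac{2n\ln|\mathcal N|}{\varepsilon m},\qquad s=\left\lceil\frac{\nu+\ln(2|\mathcal N|/\varepsilon)}{2\sqrt\tau}\right\rceil.
$$
Ask each user to compare $s$ independent uniform pairs from among that user's within-block pairs, if there are any. Choose $\hat u_i,\hat v_j\in\mathcal N$ whose orderings agree with all these answers, breaking ties by item index. Order each block by the fitted utilities.

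## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Bounded precision).** For all $i$ and all $j\ne j'$, we have $\|u_i\|\le1$, $\|v_j\|\le1$ and $|\langle u_i,v_j-v_{j'}\rangle|\ge\gamma$.

**Remark 2 (Integer matrices).** By John's theorem, every matrix $A$ of rank at most $d$ factors as $A_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^d$ with
$$
\max_i\|u_i\|\cdot\max_j\|v_j\|\le\sqrt d\,\max_{i,j}|A_{ij}|
$$
(see Linial et al., 2007). So Assumption 1 holds with $\gamma=1/(M\sqrt d)$ whenever the entries are integers in $[-M,M]$ and are distinct within each row. Ties can be broken by index by passing to $nA_{ij}-j$, which adds at most one to the rank. We assume no incoherence, conditioning, cluster structure or randomness of the vectors.

### 4.2 Main Results

The first lemma shows that a small sample suffices, whatever the pool contains.

**Lemma 1 (Few deferrals).** Fix a task and an arbitrary hypothesis. The expected fraction of items in $S$ for which the hypothesis allows the wrong label is at most $1/8$. Consequently, given the past, a task draws at most two samples in expectation.

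The second lemma is the mistake bound. Recall that $U_\ell$ is proportional to $n/2^\ell$, while an audit costs $O(2^\ell\Lambda)$ comparisons.

**Lemma 2 (Few updates).** In a run of Algorithm 2, samples can be declared *unlucky*, based on the instance and the history up to and including the draw, so that:

- the probability that any sample is unlucky is at most $\varepsilon/4$;
- before the first unlucky sample, pool $\ell$ is updated at most $U_\ell$ times.

These lemmas yield our main result.

**Theorem 1 (Exact selection).** Under Assumption 1, Algorithm 2 solves the selection problem with failure rate $\varepsilon$. Its expected number of comparisons is
$$
\tilde O\!\left(q\left(dL\,m+\frac{d^3L^4\,n}{\varepsilon}\right)\right).
$$
The expected cost for each individual user is at most $1/m$ times this bound. Users may arrive in any order and are never revisited.

**Theorem 2 (Complete rankings).** Under Assumption 1, the procedure of Section 3.3 solves the ranking problem with failure rate $\varepsilon$. Its expected number of comparisons is
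$$
\tilde O\!\left(\frac1{\sqrt\tau}\left(dL\,m+\frac{d^3L^4\,n}{\varepsilon}\right)\right).
$$

Applying Remark 2 to the matrix $-n\|x_i-p_j\|^2-j$, which has rank at most $d+2$, gives the following.

**Corollary 1 (Nearest neighbors from triplets).** Let $p_1,\dots,p_n$ and $x_1,\dots,x_m$ be arbitrary unknown points of $\{-M,\dots,M\}^d$, with distance ties broken by index. For any $k$, an expected
$$
(dm+d^3n/\varepsilon)\,\mathrm{polylog}(dmnM/\varepsilon)
$$
triplet comparisons find the exact set of $k$ nearest neighbors of each $x_i$, with at most $\varepsilon m$ exceptions in expectation.

Finally, we show that each parameter must appear.

**Theorem 3 (Lower bounds).** Let $1/m\le\varepsilon\le1/10$ and $n\ge16$. In each case below, every algorithm with failure rate $\varepsilon$ needs the stated expected number of comparisons on some instance satisfying Assumption 1.

- **(a)** If $d\ge5$ and $\gamma\le1/(n\sqrt d)$, finding favorites requires $\Omega(\min\{mn,\ dm+dn/\varepsilon\})$.
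- **(b)** If $d\ge3$, $4\le J\le n$ and $\gamma\le(2n)^{-1}(2J^2)^{-J-1}$, finding favorites requires $\Omega(mJ)$.
- **(c)** If $d\ge3$ and $\gamma\le1/(2n^3)$, ranking with $\tau\le2^{-8}$ requires $\Omega(m\min\{n,\tau^{-1/2}\})$. Under the same conditions on $d$ and $\gamma$, for each $4\le q\le n/2$, some selection problem with $q$ targets requires $\Omega(qm)$.

**Remark 3 (Tightness).** Suppose that $d$ and $L$ are polylogarithmic. By part (a) and the trivial $mn$ algorithm, the complexity of finding favorites is $\tilde\Theta(\min\{mn,\ m+n/\varepsilon\})$. By part (c), for $m\ge n$ and constant $\varepsilon$, the complexity of ranking is $\tilde\Theta(m\min\{n,\tau^{-1/2}\})$. Part (b) shows that the factor $L$ in the user term is needed up to $\log L$. In particular, with unbounded precision, even rank three requires $\Omega(mn)$ comparisons.

# Supplementary Materials

Section S.1 lists the questions that remain open, and Section S.2 contains all proofs.

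## S.1 Future Directions

Our pools can be exponentially large, and we do not know whether the same query bounds are attainable in polynomial time. The correct power of $d$ in the item term of Theorem 1 lies between one and three. We also do not claim that the item term of Theorem 2 is optimal jointly in $\tau$ and $\varepsilon$. Independent answer flips with probability at most $1/3$ can be handled by repetition at a logarithmic cost, but persistent noise and approximately low-rank utilities are not covered.

## S.2 Technical Proofs

### S.2.1 Preliminaries

For a task with user $i$ and pivot $b$, fix $w^*\in\mathcal W$ within distance $\gamma/4$ of $(u_i,-\langle u_i,v_b\rangle)$, and let $X_j=\langle w^*,z_j\rangle$. Since $\|z_j\|\le\sqrt2$,
$$
|X_j-\langle u_i,v_j-v_b\rangle|<\gamma/2.
$$
By Assumption 1, the numbers $(X_j)_{j\in S}$ are ordered according to the user's preferences, their signs are the true labels, and
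$$
\gamma/2\le|X_j|\le4. \tag{S1}
$$

Both main lemmas use the following form of the elliptical potential argument.

**Lemma 3.** Let $x_1,\dots,x_t\in\mathbb R^D$ have norm at most $\beta>0$. For some $p\in[t]$, we can write
$$
x_p=\sum_{r<p}c_rx_r+e,\qquad \|c\|_\infty\le\frac12,\qquad \|c\|_1\le\frac{\sqrt t}2,\qquad \|e\|\le\frac{\gamma\beta}{256\sqrt t}.
$$

*Proof.* Let $\lambda=\gamma^2\beta^2/(2^{14}t)$ and $V_p=\lambda I+\sum_{r<p}x_rx_r^\top$. By the matrix determinant lemma and (1),
$$
\prod_{p=1}^t\left(1+x_p^\top V_p^{-1}x_p\right)=\frac{\det V_{t+1}}{\det V_1}\le\left(1+\frac{t\beta^2}{\lambda}\right)^D\le(5/4)^t.
$$
Hence $x_p^\top V_p^{-1}x_p\le1/4$ for some $p$. Put $h=V_p^{-1}x_p$, $c_r=\langle x_r,h\rangle$ and $e=\lambda h$. Then $x_p=V_ph$ is the required representation, and
$$
\|c\|^2+\|e\|^2/\lambda=h^\top V_ph\le1/4.
$$
The three bounds follow. ∎

### S.2.2 Proof of Lemma 1

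Draw $N+1$ independent uniform items $j_0,\dots,j_N$ from $S$. Call an index $a$ *doubtful* if the hypothesis allows the wrong label for $j_a$ when the other $N$ items form the sample. We show that there are always at most $2t(g+1)$ doubtful indices.

Suppose that more than $t(g+1)$ doubtful indices have true label $+1$. For each one, fix witnesses $w_a,\zeta_a,y^a,E_a$ as in Definition 1. In particular, $\zeta_a\in C_{j_a}$ and $\langle w_a,\zeta_a\rangle\le0$.

Repeatedly choose a remaining such index $a$ with the largest $X_{j_a}$, and remove $a$ and all of $E_a$. Each step removes at most $g+1$ indices, so we can choose $t+1$ of them. List them in reverse order of choice as $a_1,\dots,a_{t+1}$. Their $X$-values are nondecreasing, and $a_r\notin E_{a_{r'}}$ whenever $r<r'$.

Apply Lemma 3 to the differences $\zeta_{a_{r+1}}-\zeta_{a_r}$, $r\in[t]$, with $\beta=4$. For the resulting $p$, write $w=w_{a_{p+1}}$ and $f_r=\langle w,\zeta_{a_r}\rangle$. Then
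$$
f_{p+1}=f_p+\sum_{r<p}c_r(f_{r+1}-f_r)+\langle w,e\rangle,\qquad |\langle w,e\rangle|\le\gamma/32. \tag{S2}
$$
For $r\le p$, let $y_r$ be the coordinate of $y^{a_{p+1}}$ at index $a_r$. Compatibility gives $\gamma/2\le y_1\le\dots\le y_p$. Since $a_r\notin E_{a_{p+1}}$ and $\zeta_{a_r}\in C_{j_{a_r}}$, condition (2) gives $|f_r-y_r|\le\kappa y_p$. Therefore $f_p\ge\frac78y_p$, and
$$
\left|\sum_{r<p}c_r(f_{r+1}-f_r)\right|\le\|c\|_\infty(y_p-y_1)+2\kappa y_p\|c\|_1\le\frac{y_p}2+\frac{y_p}8.
$$
Substituting in (S2) yields $f_{p+1}\ge y_p/4-\gamma/32>0$. This contradicts $\langle w_{a_{p+1}},\zeta_{a_{p+1}}\rangle\le0$.

The same argument applies to true label $-1$ after negating $X$, the $w_a$ and the $y^a$. Hence there are at most $2t(g+1)$ doubtful indices. By exchangeability,
$$
\mathbb P(\text{index }0\text{ is doubtful})\le\frac{2t(g+1)}{N+1}\le\frac18.
$$
This probability is the expected fraction in the statement.

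If an item is deferred, its wrong label is allowed by at least half of the pool's weight. Averaging over the pool, the expected fraction of deferred items is at most $1/4$. By Markov's inequality, each sample ends Step 2 of Algorithm 1 with probability at least $1/2$. ∎

### S.2.3 Proof of Lemma 2

**A reference hypothesis.** The *true record* of an audit is $(w^*,\xi)$, where $\xi_j$ is obtained by rounding $X_j$ toward zero in $\mathcal G$. By (S1), this rounding is well defined. It preserves the order, and
$$
|\xi_j|\le|X_j|,\qquad |X_j-\xi_j|\le\theta|\xi_j|. \tag{S3}
$$
In each pool, follow one *reference hypothesis*. It starts as the initial hypothesis. Whenever it is refuted, it passes to the child with the true record. By (3) and (S3), it always satisfies $z_j\in C_j$ for every $j$.

During a task, call $j\in S$ *blurred* if the reference hypothesis of that level has a point $z\in C_j$ with
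$$
|\langle w^*,z-z_j\rangle|>\kappa|X_j|.
$$
If at most $g$ sample positions hold blurred items, the reference hypothesis allows the true label of every $j\in S$. To see this, take $w=w^*$, $\zeta=z_j$ and $y_a=X_{j_a}$ in Definition 1, and let $E$ be the set of blurred positions.

**Unlucky samples.** Call a sample *unlucky* if at most $|S|/N$ items of $S$ are blurred, but more than $g$ sample positions hold blurred items. Given the past, this has probability at most
$$
\binom N{g+1}N^{-(g+1)}\le\frac1{(g+1)!}\le2^{-g}.
$$
There are at most $mqH\Lambda\le mnH\Lambda$ tasks. By Lemma 1, the expected total number of samples is at most $2mnH\Lambda$. So the probability of any unlucky sample is at most $2mnH\Lambda\,2^{-g}\le\varepsilon/4$.

Before the first unlucky sample, the reference hypothesis of level $\ell$ can be refuted only in a task with more than $|S|/N>2^{\ell-1}/N$ blurred items.

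**Each item is blurred in fewer than $t$ refutations.** Suppose that $j$ is blurred in $t$ tasks in which this reference hypothesis is refuted. Let $w_1^*,\dots,w_t^*$ be the vectors of those tasks, in time order, and put
$$
x_r=\frac{w_r^*}{|\langle w_r^*,z_j\rangle|}.
$$
By (S1), $\|x_r\|\le4/\gamma$. Apply Lemma 3 with $\beta=4/\gamma$ to obtain $p$, $c$ and $e$, with $\|e\|\le1/(64\sqrt t)$.

Let $z$ be any point of $C_j$ during the $p$-th of these tasks. For each $r<p$, both $z$ and $z_j$ satisfy the constraint that (3) added in the $r$-th task. With (S3), this gives $|\langle x_r,z-z_j\rangle|\le2\theta$. Since $\|z-z_j\|\le4$,
$$
|\langle x_p,z-z_j\rangle|\le2\theta\|c\|_1+4\|e\|\le\frac1{16\sqrt t}+\frac1{16\sqrt t}=\kappa.
$$
So $j$ is not blurred in that task, a contradiction.

**Counting updates.** Consider any time before the first unlucky sample, and let $F$ be the number of refutations of the reference hypothesis of level $\ell$. Counting pairs consisting of a refutation and a blurred item gives
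$$
F\cdot2^{\ell-1}/N\le nt.
$$
The reference hypothesis has weight $(2R)^{-F}$.

A prediction can be wrong only if the true label is unsupported. So each update refutes more than half of the pool's weight, and the children keep at most half of the refuted weight. After $U$ updates, the total weight is at most $(3/4)^U$. It follows that
$$
U\le\frac{F\ln(2R)}{\ln(4/3)}\le\frac{8ntN\ln(2R)}{2^\ell}=U_\ell. \qquad ∎
$$

### S.2.4 Proof of Theorem 1

**Undetected errors.** Fix a level $\ell$. Let $I_a$ indicate that the $a$-th task of this level exists, contains a wrong prediction, and reaches its audit decision before any unlucky sample has been drawn. Let $Y_a$ be its audit coin. Lemma 2 gives $\sum_aI_aY_a\le U_\ell$.

The coin $Y_a$ is independent of $I_a$, so $\rho_\ell\,\mathbb E\sum_aI_a\le U_\ell$. Hence
$$
\mathbb E\sum_aI_a(1-Y_a)\le\frac{1-\rho_\ell}{\rho_\ell}U_\ell\le\frac{\varepsilon m}{2\Lambda}.
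$$
Summing over levels, the expected number of tasks that assign a wrong label before the first unlucky sample is at most $\varepsilon m/2$.

**Termination.** Fix a user and a target $k$. As long as all splits are correct, $P$ is an initial segment of the user's ranking, $S$ is the segment following it, and $|P|\le k\le|P|+|S|$. If $S$ becomes empty, then $P$ is the exact top-$k$ set.

Let $Z_h$ be the size of $S$ after $h$ rounds, with $Z_h=0$ if a wrong split has occurred or $S$ has become empty. If the pivot has rank $r$ in a set of size $z$, the next value is at most $\max\{r-1,z-r\}$. Its mean over a uniform $r$ is at most $3z/4$. Thus $\mathbb P(Z_H>0)\le n(3/4)^H$. Over all $q\le n$ targets of one user, these probabilities sum to at most $\varepsilon/4$.

Adding the contributions of unlucky samples, undetected errors and non-termination, the expected number of unacceptable outputs is at most
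$$
\varepsilon m/4+\varepsilon m/2+\varepsilon m/4=\varepsilon m.
$$

**Cost.** Each user has at most $qH$ tasks at each level. By Lemma 1, the samples of a task cost $O(N\log N)$ comparisons in expectation. Its expected audit cost is
$$
\rho_\ell\cdot O(2^\ell\Lambda)=O\!\left(\frac{\Lambda^2ntN\ln(2R)}{\varepsilon m}\right),
$$
which does not depend on $\ell$. We have $t=O(dL)$, $N=\tilde O(dL)$ and $|\mathcal G|=O(tL)$, so $\ln(2R)=\tilde O(dL^2)$. The expected cost per user is therefore
$$
O\!\left(qH\Lambda\left(N\log N+\frac{\Lambda^2ntN\ln(2R)}{\varepsilon m}\right)\right)=\tilde O\!\left(q\left(dL+\frac{d^3L^4n}{\varepsilon m}\right)\right). \qquad ∎
$$

### S.2.5 Proof of Theorem 2

The first stage has $q\le n/B\le\tau^{-1/2}$ targets. By Theorem 1, it meets the cost bound and gives wrong blocks to at most $\varepsilon m/2$ users in expectation. The second stage uses at most $ms=\tilde O(\tau^{-1/2}dL(m+n/\varepsilon))$ comparisons.

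Rounding the true vectors to $\mathcal N$ changes each utility difference by at most $4\gamma/5$. So a fit that agrees with all the answers exists.

Condition on the first stage. Each user with blocks has at most $n(B-1)/2\le\sqrt\tau\,n^2/2$ within-block pairs. Fix item vectors $V\in\mathcal N^n$. Say that a user is *fooled by $V$* if some $u\in\mathcal N$, together with $V$, agrees with all of that user's second-stage answers but misorders more than $\tau n^2$ within-block pairs. By a union bound over $u$, this has probability at most
$$
|\mathcal N|e^{-2\sqrt\tau s}\le(\varepsilon/2)e^{-\nu}.
$$
These events are independent across users. If $Z(V)$ is the number of users fooled by $V$, then $\mathbb Ee^{\nu Z(V)}\le(1+\varepsilon/2)^m$. By Jensen's inequality,
$$
\mathbb E\max_VZ(V)\le\frac1\nu\ln\sum_{V\in\mathcal N^n}\mathbb Ee^{\nu Z(V)}\le\frac{n\ln|\mathcal N|+\varepsilon m/2}{\nu}=\frac{\varepsilon m}2.
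$$
A user who has correct blocks and is not fooled by the fitted item vectors receives an acceptable ordering. Adding the two stages proves the theorem. ∎

### S.2.6 Proof of Theorem 3

All parts reduce to the following search problem. Take $G$ disjoint groups of $m'$ users each. Independently for each group, choose a uniform set of $a$ *special* users and an independent uniform *key* in $[J]$, where $J\ge4$. A *probe* $(i,h)$ returns yes exactly when $i$ is special and $h$ is the key of its group.

**Lemma 4.** Suppose that each comparison can be simulated by at most two probes, and that any given output for a special user is acceptable for at most one key. If $Ga\ge4\varepsilon m$, an algorithm with failure rate $\varepsilon$ makes at least $GJm'/(32a)$ comparisons in expectation.

*Proof.* Let $Q=\lfloor Jm'/(4a)\rfloor$. Fix a group, and condition on the algorithm's coins and on the other groups. Define a reference run by answering no to every probe in this group, until the algorithm halts or attempts its $(Q+1)$-th probe there.

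The probability that some probe answered in the reference run has true answer yes is at most $Qa/(Jm')\le1/4$. So the real run follows the reference run with probability at least $3/4$. There are two cases.

- If the reference run halts, its outputs are acceptable for at most $a/J$ special users in expectation. The real run then has at least $3a/4-a/J\ge a/2$ unacceptable outputs in this group in expectation.
- Otherwise, the real run makes at least $3(Q+1)/4$ probes in this group in expectation.

The expected number of unacceptable outputs is at most $\varepsilon m\le Ga/4$. Hence at most $G/2$ groups fall in the first case, in expectation. The expected number of probes is therefore at least $3G(Q+1)/8\ge3GJm'/(32a)$. Dividing by two proves the claim. ∎

Each construction below is an integer matrix with distinct entries in every row, so Remark 2 supplies the stated precision. Unless we say otherwise, every user is special and forms its own group, so that $G=m$ and $m'=a=1$. Lemma 4 then gives the bound $mJ/32$.

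**Part (a).** Give item $j$ utility $-j$, and add $n$ if the user is special and $j$ is its key. The entries are at most $n$ in absolute value, and a special user's favorite is its key. Probing the two items simulates a comparison.

First take $J=\min\{d-1,n\}$. The rank is at most $J+1\le d$, and we obtain $\Omega(m\min\{d,n\})$.

Next take
$$
J=n,\qquad G=\min\{d-1,\lfloor\varepsilon m\rfloor\},\qquad m'=\lfloor m/G\rfloor,\qquad a=\lceil4\varepsilon m/G\rceil,
$$
with any leftover users not special. The rank is at most $G+1\le d$. Also $a\le5\varepsilon m/G$ and $m'\ge m/(2G)$, so $m'/a\ge1/(10\varepsilon)\ge1$. Lemma 4 gives
$$
\frac{Gn}{320\varepsilon}=\Omega(\min\{dn/\varepsilon,\ mn\}).
$$
The larger of the two bounds proves (a).

**Part (b).** For a user with key $h^*$, give item $j\le J$ the utility
$$
-(2J^2)^j\left(2(j-h^*)^2-1\right),
$$
and give item $j>J$ the utility $-(2J^2)^{J+1}-j$. These are polynomials of degree at most two in $h^*$, so the rank is at most three. The entries are at most $n(2J^2)^{J+1}$ in absolute value.

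Item $h^*$ is the only one with positive utility. Every other $j\le J$ has negative utility, with absolute value in $[(2J^2)^j,(2J^2)^{j+1})$. So the order of the items other than $h^*$ is determined by their indices, and two probes simulate a comparison. Lemma 4 gives $\Omega(mJ)$.

**Part (c).** Let $B=\lfloor n\sqrt\tau\rfloor+1$ and $J=\lfloor n/(2B)\rfloor$. Then $B\le n/8$, $J\ge4$ and $J=\Omega(\min\{n,\tau^{-1/2}\})$. Index $2JB$ items by $(h,c,r)\in[J]\times\{0,1\}\times[B]$. For a user with key $h^*$, give them the utilities
$$
B\left(4J^2h-c\left(2(h-h^*)^2-1\right)\right)+r.
$$
Give the leftover items the utilities $-1,-2,\dots$. Again the rank is at most three, and the entries are at most $n^3$ in absolute value.

The ranking is the same for every key, except that the blocks $(h^*,0,\cdot)$ and $(h^*,1,\cdot)$ exchange places. So one probe simulates a comparison. The rankings for two different keys disagree on $2B^2>2\tau n^2$ pairs, and hence no ordering is acceptable for both. Lemma 4 gives $\Omega(m\min\{n,\tau^{-1/2}\})$.

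For selection, use the same matrix with $B=1$ and $J=q$, and take $\mathcal K=\{1,3,\dots,2q-1\}$. These top sets determine the key, so Lemma 4 gives $\Omega(qm)$. ∎
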